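# Derivative-Free Methods with Comparison-Based Lazy Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies deterministic methods for nonconvex unconstrained minimization in dimension $n\ge2$ that access the objective only through comparisons, each returning one bit. For objectives that are bounded from below and have Lipschitz continuous Hessian, it is shown that $\tilde{\mathcal O}(n^2+n^{4/3}\epsilon^{-3/2})$ comparisons suffice to generate a list of points, one of which has gradient norm at most $\epsilon$. This improves the randomized bound $\tilde{\mathcal O}(n^2\epsilon^{-3/2})$ of Wang, Zhang, Tao, Zhang and Li. If the gradient is also Lipschitz continuous, the bound becomes $\mathcal O(\min\{n\epsilon^{-7/4},\,n^{4/3}\epsilon^{-3/2}\log^2(n/\epsilon)\})$. For this class, Grapiglia's finite-difference methods have a bound of $\mathcal O(n\epsilon^{-2})$ exact function values, so the order is lowered and the oracle is weakened. These orders are attained without knowledge of $\epsilon$ or of any problem constant.

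**Keywords:** Nonconvex Optimization; Derivative-Free Methods; Comparison Oracle; Lazy Hessians; Worst-Case Complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, with $n\geq2$, be smooth and possibly nonconvex. A derivative-free method for the problem

$$\min_{x\in\mathbb R^n}f(x)$$

is commonly assessed by the number of queries it makes before generating a point $x$ with

$$\|\nabla f(x)\|\le\epsilon.\tag{1}$$

When the queries return *function values* and the gradient is Lipschitz continuous, direct search has a bound of $\mathcal O(n^2\epsilon^{-2})$ [14]. Grapiglia [8] obtained $\mathcal O(n\epsilon^{-2})$ for a deterministic method with forward differences that needs no Lipschitz constant. He proved the same bound for central differences when the Hessian is also Lipschitz continuous. Without the latter assumption, this order is optimal in high dimension, as shown by Xia and Yuan [16].

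A Lipschitz Hessian allows better rates. Accelerated methods need $\mathcal O(\epsilon^{-7/4})$ gradients [3, 10]. Using lazy Hessian updates [6], Doikov and Grapiglia [7] obtained a bound with leading term $n^{3/2}\epsilon^{-3/2}$ for function values. Adil *et al.* [1] and Chen *et al.* [5] reached $\tilde{\mathcal O}(n+n^{1/3}\epsilon^{-3/2})$ gradients, where $\tilde{\mathcal O}$ hides logarithmic factors (there are none in [5]). At $\mathcal O(n)$ values per gradient, this corresponds to $\tilde{\mathcal O}(n^2+n^{4/3}\epsilon^{-3/2})$ function values.

A *comparison* is a weaker query. Given $x$ and $y$, it returns a sign $\operatorname{cmp}(x,y)\in\{-1,1\}$ such that

$$\operatorname{cmp}(x,y)\,\big(f(x)-f(y)\big)\ge0.$$

It can be computed from two values of $\varphi\circ f$, where $\varphi$ is any strictly increasing function, possibly unknown and discontinuous. Since $f$ and its positive multiples give the same answers, (1) cannot be tested by comparisons. As in [15], the guarantees below therefore state that one of the generated points satisfies (1). The number of generated points never exceeds the order of the bound on comparisons.

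In this model, the stochastic three points method [2] has a bound of $\mathcal O(n\epsilon^{-2})$ in expectation. Tao *et al.* [13] gave an optimal randomized estimator of gradient directions, and Richtárik and Mahran [12] obtained acceleration for convex problems. The closest work is that of Wang *et al.* [15]. For objectives with Lipschitz gradient and Hessian, their randomized method visits a point satisfying (1) after $\tilde{\mathcal O}(n^2\epsilon^{-3/2})$ comparisons. That point is also approximately second-order stationary, a property not considered here. They ask for a better tradeoff between $n$ and $\epsilon$, and specifically whether lazy Hessian updates can give $\tilde{\mathcal O}(n^2+n^{3/2}\epsilon^{-3/2})$ comparisons.

The main result of this paper (Theorem 4.4 and Corollary 4.5) answers this question with a smaller exponent. If $f(x_0)-\inf f\le\Delta$ and the Hessian is $L_2$-Lipschitz continuous, then a deterministic method generates a point satisfying (1) within

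$$\tilde{\mathcal O}\left(n^2+n^{4/3}L_2^{1/2}\Delta\,\epsilon^{-3/2}\right)$$

comparisons. A globally Lipschitz gradient is not required, and $\|\nabla^2f(x_0)\|$ enters only through a logarithm. Thus, up to logarithms, the exact-value bound corresponding to [1, 5] is attainable with one bit per query. Corollary 4.6 gives a single method with no parameters. It retains the order $n\epsilon^{-2}$ of [8] under a Lipschitz gradient alone, and lowers it for every $n\ge2$ when the Hessian is also Lipschitz.

The main obstacle is that accelerated and Newton steps depend on gradient magnitudes, which are not observed. It is overcome by three ingredients:

- an accelerated iteration in which magnitudes appear only in the analysis;
- an estimate of the Hessian up to one unknown scalar, which only has to be guessed within a factor of two;
- a Newton correction whose length is found by bisection.

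Several ideas come from earlier work. Running an accelerated method in the metric of an outdated Hessian, and treating large eigenvalues by a Newton step, follows [1]. Curvature was recovered from nearby gradient directions, by a different construction, in [15]. The sign test of Section 2 is from [9, 13], and the reduction of direction finding to planar problems is from [4]. The iteration of Section 3 is inspired by acceleration through line searches [11] and by residual smoothing [17]. The proofs below do not rely on results from these papers.

Section 2 develops the comparison procedures. Section 3 analyzes the accelerated iteration, and Section 4 combines it with lazy Hessian approximations to prove the main result.

## 2 Auxiliary Results

Norms are Euclidean for vectors and spectral for matrices. The orthogonal projector onto a subspace $E$ is denoted by $\Pi_E$, and $P_v=I-vv^T$ for a unit vector $v$. Each result specifies which of the following assumptions it uses.

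**A1.** $\nabla f$ is Lipschitz continuous with constant $L_1>0$.

**A2.** $f$ is bounded from below by some $f_{low}\in\mathbb R$. For the starting point $x_0$, let $\Delta=f(x_0)-f_{low}$.

**A3.** $\nabla^2f$ exists and is Lipschitz continuous with constant $L_2>0$.

In this section, A1 is needed only on a convex set containing the points that are queried or generated.

All procedures depend on a difference step $h>0$. The *sign test* at $x$ along a unit vector $d$ is $s(x,d)=\operatorname{cmp}(x+hd,x)$. Under A1,

$$s(x,d)\,\langle\nabla f(x),d\rangle\ge-\tau,\qquad\text{where }\tau=L_1h/2.\tag{2}$$

We also write $\xi=\sqrt nL_1h=2\sqrt n\,\tau$.

Given $\psi:[0,b]\to\mathbb R$, a *label* of $t$ is a sign $s$ with $s\psi(t)\ge-\tau$. If the endpoints of an interval have opposite labels, a *bisection step* labels the midpoint and keeps the half whose endpoints have opposite labels.

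**Lemma 2.1.** *Let $\psi$ be $L$-Lipschitz on $[0,b]$, and let $0$ and $b$ have opposite labels. After $m$ bisection steps, the midpoint $t$ of the remaining interval satisfies $|\psi(t)|\le\tau+2^{-m-1}Lb$.*

*Proof.* The point $t$ is at distance $2^{-m-1}b$ from a point where $\psi\ge-\tau$ and from a point where $\psi\le\tau$. □

This midpoint is the *output* of the bisection. The following two procedures approximate the line spanned by $g=\nabla f(x)$.

**Merge$(x,p,q,m)$.** For orthonormal $p,q$, let $d(\theta)=p\cos\theta+q\sin\theta$ and $\psi(\theta)=\langle g,d(\theta)\rangle$ on $[0,\pi]$. Label $\theta<\pi$ by $s(x,d(\theta))$, and give $\pi$ the label opposite to that of $0$. Let $\theta$ be the output of $m$ bisection steps. *Discard* $d(\theta)$ and return $d(\theta+\pi/2)$.

This takes $m+1$ comparisons. The label of $\pi$ is valid because $\psi(\pi)=-\psi(0)$. By Lemma 2.1, the discarded vector $d$ satisfies

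$$|\langle g,d\rangle|\le\tau+2^{1-m}\|\Pi_{\operatorname{span}\{p,q\}}g\|.\tag{3}$$

**Dir$(x,E,m)$.** Start with an orthonormal basis of the subspace $E\neq\{0\}$. In round $j=1,2,\ldots$, split the current vectors into pairs, with at most one left over, and replace each pair $p,q$ by Merge$(x,p,q,m+j+1)$. Return the last remaining vector.

**Lemma 2.2.** *Under A1, Dir$(x,E,m)$ uses at most $2n(m+4)$ comparisons and returns a unit vector $z\in E$ with*

$$\|P_z\Pi_Eg\|\le2^{-m}\|\Pi_Eg\|+\xi/2.$$

*Proof.* The discarded vectors and $z$ form an orthonormal basis of $E$. Hence the left-hand side is the Euclidean norm of the numbers $\langle g,d\rangle$, with $d$ ranging over the discarded vectors. The planes used in one round are mutually orthogonal subspaces of $E$. By (3) and the triangle inequality, this norm is at most

$$\sqrt n\,\tau+2^{-m}\Big(\sum_{j\ge1}4^{-j}\Big)^{1/2}\|\Pi_Eg\|.$$

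Round $j$ has at most $n2^{1-j}$ pairs, so the cost is at most $\sum_{j\ge1}n2^{1-j}(m+j+2)=2n(m+4)$. □

Two further procedures move the current point.

**Desc$(x,b,m)$.** Compute $z=\mathrm{Dir}(x,\mathbb R^n,1)$. Return a point of least function value among $x$ and $x\pm2^{-i}bz$, $i=0,\ldots,m$.

**Lemma 2.3.** *Under A1, $x^+=\mathrm{Desc}(x,b,m)$ costs $\mathcal O(n+m)$ comparisons. For each $t=2^{-i}b$ with $i\in\{0,\ldots,m\}$,*

$$f(x)-f(x^+)\ge\max\Big\{0,\ \frac t2\big(\|\nabla f(x)\|-L_1t-\xi\big)\Big\}.$$

*Proof.* Lemma 2.2 gives the cost and $|\langle g,z\rangle|\ge(\|g\|-\xi)/2$. By A1, one of the points $x\pm tz$ has value at most $f(x)-t|\langle g,z\rangle|+L_1t^2/2$. □

**Line$(x,v,b,m)$.** For a unit vector $v$, let $d=-s(x,v)v$ and $\psi(t)=\langle\nabla f(x+td),d\rangle$. Label $0$ by $-1$, which is valid by (2), and label $t>0$ by $s(x+td,d)$. If the label of $b$ is $-1$, set $t=b$. Otherwise, let $t\in(0,b)$ be the output of $m$ bisection steps. Return $y=x+td$.

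**Lemma 2.4.** *Under A1 and A3, Line$(x,v,b,m)$ uses at most $m+2$ comparisons, and*

$$|\langle\nabla f(y),v\rangle|\le\frac2b\big(f(x)-f(y)\big)+3\tau+2^{-m}L_1b+\frac{L_2b^2}6.\tag{4}$$

*If $t<b$, then also $|\langle\nabla f(y),v\rangle|\le\tau':=\tau+2^{-m-1}L_1b$.*

*Proof.* The count is immediate, and the last claim is Lemma 2.1. Since $\psi'$ is $L_2$-Lipschitz and $\psi(0)\le\tau$, the trapezoidal rule gives

$$f(y)-f(x)\le\frac t2\big(\tau+\psi(t)\big)+\frac{L_2t^3}{12}.\tag{5}$$

If $t=b$, then $\psi(b)\le\tau$, so $|\psi(b)|\le2\tau-\psi(b)$. Bounding $-\psi(b)$ by (5) gives (4). If $t<b$, then (5) implies

$$0\le\frac2b\big(f(x)-f(y)\big)+\tau+\tau'+\frac{L_2b^2}6.$$

Adding $|\psi(t)|\le\tau'$ gives (4). □

## 3 Method based on Gradient Directions

The first method maintains a point $x_k$ that drives the objective down and an averaged point $w_k$ at which the gradient becomes small. A unit vector $v_k$ tracks the line spanned by $\nabla f(w_k)$.

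**Algorithm 1.** Accelerated Comparison Method

**Step 0.** Given $x_0$, $r>0$ and integers $K\ge2$, $M\ge1$, set

$$c=1/K,\qquad b=r/K,\qquad m=\lceil\log_2K\rceil,\qquad h=bc^2/\sqrt n.$$

Set $w_0=x_0$ and $v_0=e_1$. Perform Steps 1–3 for $k=0,\ldots,2MK-1$.

**Step 1.** Compute $y_k=\mathrm{Line}(x_k,v_k,b,m)$ and $x_{k+1}=\mathrm{Desc}(y_k,4b,m)$.

**Step 2.** Set $w_{k+1}=(1-c)w_k+cy_k$.

**Step 3.** Compute $z_k=\mathrm{Dir}(w_{k+1},v_k^\perp,1)$ and $v_{k+1}=\mathrm{Merge}(w_{k+1},v_k,z_k,m+3)$.

**Step 4.** Return the endpoint $x_{2MK}$ and the list $w_{jK}$, $j=M+1,\ldots,2M$.

A run costs $\mathcal O(MK(n+\log K))$ comparisons. Step 1 moves by at most $5b$. Hence all $x_k,y_k,w_k$ lie within $10Mr$ of $x_0$, and all queried points lie in the closed ball $\mathcal B$ with center $x_0$ and radius $11Mr$.

For the analysis, let $\omega=L_1r/K^2$ and $\eta=64\omega+20L_2r^2$, and define

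$$S_k=\Big(\eta^2+\|\nabla f(w_k)\|^2+3\|P_{v_k}\nabla f(w_k)\|^2\Big)^{1/2}.$$

This quantity contracts, up to a term controlled by the decrease of $f$.

**Lemma 3.1.** *Suppose that A3 holds and that A1 holds on $\mathcal B$. Then $a_k:=\frac2b(f(x_k)-f(x_{k+1}))+4\eta$ is nonnegative, and*

$$(1-c/2)S_{k+1}\le(1-c)S_k+ca_k.\tag{6}$$

*Proof.* Write $v=v_k$, $P=P_v$, $G=\nabla f(w_k)$, $G^+=\nabla f(w_{k+1})$ and $g=\nabla f(y_k)$. Step 0 gives $\xi=c\omega$, $3\tau\le\omega$ and $2^{-m}L_1b\le\omega$.

The vector $P_{v_{k+1}}G^+$ is the sum of $P_{z_k}PG^+$ and the component of $G^+$ along the vector discarded by the final Merge in Step 3. By Lemma 2.2 and (3),

$$\|P_{v_{k+1}}G^+\|\le\tfrac12\|PG^+\|+\tfrac c4\|G^+\|+\xi.$$

Inserting this in the definition of $S_{k+1}$, and using the triangle inequality and $\|G^+\|\le S_{k+1}$, we obtain

$$(1-c/2)S_{k+1}\le R+2\xi,\qquad R:=\big(\eta^2+\langle G^+,v\rangle^2+2\|PG^+\|^2\big)^{1/2}.\tag{7}$$

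Next, $y_{k+1}-w_{k+1}=(y_{k+1}-y_k)+(1-c)(y_k-w_k)$, with $\|y_{k+1}-y_k\|\le5b$ and $\|y_0-w_0\|\le b$. By induction, $\|y_k-w_k\|\le5b/c=5r$. Expanding $\nabla f$ at $w_{k+1}$ and using A3, we get

$$G^+=(1-c)G+cg+\varrho,\qquad\|\varrho\|\le\frac{L_2}2c(1-c)\|y_k-w_k\|^2\le\frac{25}2cL_2r^2.$$

Thus $R$ is the norm of the sum of the three vectors

$$\Big((1-c)\eta,\ (1-c)\langle G,v\rangle,\ \sqrt2P\big((1-c)G+cg\big)\Big),\quad\big(c\eta,\ c\langle g,v\rangle,\ 0\big),\quad\big(0,\ \langle\varrho,v\rangle,\ \sqrt2P\varrho\big).$$

The squared norm of the first is at most $\alpha^2+\beta^2$, where $\alpha=(1-c)S_k\ge\eta/2$ and $\beta=2c\|g\|$. Since $\sqrt{\alpha^2+\beta^2}\le\alpha+\min\{\beta,\beta^2/(2\alpha)\}$, it follows that

$$R\le(1-c)S_k+c\Big(2\theta\|g\|+\eta+|\langle g,v\rangle|+18L_2r^2\Big),\qquad\theta:=\min\Big\{1,\frac{2c\|g\|}\eta\Big\}.\tag{8}$$

It remains to bound the terms involving $g$. By Lemma 2.4,

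$$|\langle g,v\rangle|\le\frac2b\big(f(x_k)-f(y_k)\big)+2\omega+L_2r^2.\tag{9}$$

We claim that

$$2\theta\|g\|\le\frac2b\big(f(y_k)-f(x_{k+1})\big)+2\eta.\tag{10}$$

If $\|g\|\le\eta$, this holds because $f(x_{k+1})\le f(y_k)$. Otherwise $\theta\ge2c>2^{-m}$, so some $i\in\{0,\ldots,m\}$ satisfies $\theta\le2^{-i}<2\theta$. For $t=4b2^{-i}$ we have $L_1t\le16\omega\|g\|/\eta\le\|g\|/4$, and also $\xi\le\|g\|/4$. Lemma 2.3 then gives $f(y_k)-f(x_{k+1})\ge t\|g\|/4\ge b\theta\|g\|$, which proves (10).

Combining (7)–(10) with $4\omega+19L_2r^2\le\eta$ yields (6). Finally, $a_k\ge0$ follows from (9) and $f(x_{k+1})\le f(y_k)$. □

Unrolling (6) bounds the gradients on the returned list.

**Theorem 3.2.** *Suppose that A3 holds and that A1 holds on $\mathcal B$. Then*

$$\frac1M\sum_{j=M+1}^{2M}\|\nabla f(w_{jK})\|\le2e^{-M/2}\|\nabla f(x_0)\|+\frac{8\big(f(x_0)-f(x_{2MK})\big)}{Mr}+\frac{2112L_1r}{K^2}+660L_2r^2.\tag{11}$$

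*Proof.* Let $q=(1-c)/(1-c/2)$. Then $c/2\le1-q\le2c/3$, and so $q^K\le e^{-1/2}$. Inequality (6) reads $S_{k+1}\le qS_k+2(1-q)a_k$. Hence

$$S_{jK}\le e^{-j/2}S_0+2(1-q)\sum_{k<jK}q^{jK-1-k}a_k.$$

Sum over $j=M+1,\ldots,2M$. The total coefficient of each $a_k$ is at most $2(1-q)/(1-q^K)\le4c$. Since $a_k\ge0$,

$$\frac1M\sum_{j=M+1}^{2M}S_{jK}\le e^{-M/2}S_0+\frac{4c}M\sum_{k<2MK}a_k=e^{-M/2}S_0+\frac{8\big(f(x_0)-f(x_{2MK})\big)}{Mr}+32\eta.$$

Now use $\|\nabla f(w_k)\|\le S_k$ and $S_0\le\eta+2\|\nabla f(x_0)\|$. □

From here on, let $T_\epsilon=L_2^{1/2}\Delta\,\epsilon^{-3/2}$.

**Corollary 3.3.** *Suppose that A1–A3 hold, and let $\epsilon>0$. For suitable $r$, $M$ and $K=\mathcal O\big(1+L_1^{1/2}(L_2\epsilon)^{-1/4}\big)$, the list returned by Algorithm 1 contains a point satisfying (1), and the number of comparisons is*

$$\mathcal O\Big((n+\log K)\,K\,\big[T_\epsilon+\log(2+\|\nabla f(x_0)\|/\epsilon)\big]\Big).$$

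*Proof.* Take $r^2=\epsilon/(2640L_2)$. Let $K\ge2$ and $M\ge1$ be the smallest integers with $K^2\ge8448L_1r/\epsilon$, $M\ge32\Delta/(r\epsilon)$ and $e^{M/2}\ge8\|\nabla f(x_0)\|/\epsilon$. Then each term on the right-hand side of (11) is at most $\epsilon/4$. □

## 4 Method based on Lazy Hessian Approximations

The second method uses an approximate Hessian to precondition Algorithm 1. The approximation costs about $n^2$ comparisons and is reused over a distance of order $Mr$. In that region the preconditioned objective has curvature $\mathcal O(L_2Mr)$, so $K=\sqrt M$ suffices in (11). Balancing $n^2$ against the cost $nMK$ of Algorithm 1 suggests $M\approx n^{2/3}$.

The method works with a rescaled objective $F$, to which the procedures of Section 2 are applied unless otherwise stated. Given an integer $\Lambda\ge1$, the normalized gradient at $y$ is estimated by

$$U(y)=s(y,\zeta)\,\zeta,\qquad\text{where }\zeta=\mathrm{Dir}(y,\mathbb R^n,3\Lambda).$$

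For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$.

**Algorithm 2.** Comparison Method with Lazy Hessian Approximations

**Step 0.** Given $x_0$, $r>0$ and integers $N,\Lambda\ge1$, set

$$K=\lceil n^{1/3}\rceil,\qquad M=K^2,\qquad Q=2^\Lambda,\qquad F(x)=f(x_0+rx).$$

Use $h=Q^{-4}$ outside the calls to Algorithm 1. Set $x=0$ and $W=\emptyset$, and perform $N$ *cycles* of Steps 1–4.

**Step 1.** Add $x$ to $W$. Compute $z=U(x)$, $\tilde x=\mathrm{Line}(x,z,M,4\Lambda)$ and $\tilde t=\|\tilde x-x\|>0$. Initialize the set of trial points as $X=\{x,\,x-z,\,\tilde x\}$.

**Step 2.** Form the matrix $J$ with columns $Je_i=Q^2\big(U(x+Q^{-2}e_i)-z\big)$, $i=1,\ldots,n$. Let $B$ be the symmetric part of

$$J+zz^TJ^T+\tilde t^{-1}zz^T.$$

**Step 3.** For each $j=0,\ldots,\Lambda$, perform Steps 3.1–3.3.

**Step 3.1.** Obtain $A_j$ from $2^jB/M$ by replacing each eigenvalue in $(-1,1)$ by $1$. Set $D_j=|A_j|^{-1/2}$ and $F_j(w)=F(x+D_jw)$.

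**Step 3.2.** For the objective $F_j$, compute $w'=\mathrm{Desc}(0,1,0)$. Run Algorithm 1 on $F_j$ from $0$ with parameters $(r,K,M)$ equal to $(1,K,M)$, and let $w''$ be its endpoint. Add $x+D_jw'$ and $x+D_jw''$ to $X$.

**Step 3.3.** For each $w$ in the list returned by that run, set $y=x+D_jw$, $p=U(y)$ and $d=A_j^{-1}p$, and add $y$ to $W$. Label $0$ by $+1$ and $t>0$ by $s(y-td,p)$. Find the smallest $i\in\{0,\ldots,\Lambda\}$ for which $2^i/M$ has label $-1$. If it exists, let $t$ be the output of $2\Lambda$ bisection steps on $[0,2^i/M]$, and add $y-td$ to $W$.

**Step 4.** Replace $x$ by a point of $X$ with least value of $F$.

**Step 5.** After the last cycle, return the list $x_0+rW$.

Every step is well defined for arbitrary oracle answers. Since $\|D_j\|\le1$, all trial points and all points $y$ of Step 3.3 lie within $10M$ of $x$.

Multiplying $F$ by a positive constant does not affect the comparisons, so $F$ may be normalized in the analysis. Consider one cycle starting at $x$, and write

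$$g=\nabla F(x),\qquad\gamma=\|g\|,\qquad H=\nabla^2F(x).$$

The next three lemmas assume that, for some number $\kappa$,

$$\nabla^2F\text{ is }1\text{-Lipschitz},\qquad\kappa\ge\|H\|+11M,\qquad Q\ge16nM\kappa,\tag{12}$$

and that

$$\gamma\ge2,\qquad F(x')>F(x)-M\quad\text{for every trial point }x'\text{ of the cycle}.\tag{13}$$

In these lemmas, $\mathcal O(a)$ denotes a scalar, vector or matrix whose norm is at most an *absolute* constant times $a$.

Let $\delta=Q^{-3}$. By (12), $\nabla F$ is $\kappa$-Lipschitz on the ball of radius $11M$ about $x$. With $h=Q^{-4}$, this gives $\xi\le\delta$ and $\tau\le\delta/2$ there. Consequently,

$$\left\|U(y)-\frac{\nabla F(y)}{\|\nabla F(y)\|}\right\|\le3\delta\qquad\text{if }\|y-x\|\le10M\text{ and }\|\nabla F(y)\|\ge1.\tag{14}$$

Indeed, by Lemma 2.2 the sine of the angle between $\zeta$ and $\nabla F(y)$ is at most $3\delta/2$. Hence $|\langle\nabla F(y),\zeta\rangle|>\tau$, and the sign test orients $\zeta$ correctly. Two unit vectors at an acute angle are at distance at most $\sqrt2$ times its sine.

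The first lemma shows that $B$ approximates $H$ up to the unknown factor $\gamma$.

**Lemma 4.1.** *If (12) and (13) hold, then $\gamma\le2\kappa$ and $\gamma B=H+\mathcal O(M)$.*

*Proof.* Let $u=g/\gamma$ and $P=P_u$. By (14), $\|z-u\|\le3\delta$, and so $\|zz^T-uu^T\|\le6\delta$. Since $x-z$ is a trial point,

$$M>F(x)-F(x-z)\ge\langle g,z\rangle-\kappa/2\ge(\gamma-\kappa)/2.$$

Thus $\gamma\le2M+\kappa\le2\kappa$. We compare the three terms in Step 2 with those of the identity

$$H=PH+uu^T(PH)^T+\langle Hu,u\rangle uu^T.\tag{15}$$

Let $\rho=Q^{-2}$ and $\nu_i=\nabla F(x+\rho e_i)-g$. Then $\|\nu_i\|\le\kappa\rho\le1\le\gamma/2$ and $\nu_i=\rho He_i+\mathcal O(\rho^2)$. The map $v\mapsto v/\|v\|$ has derivative $P/\gamma$ at $g$, and its second derivative has norm at most $6/\|v\|^2$. Therefore

$$\gamma\left(\frac{g+\nu_i}{\|g+\nu_i\|}-u\right)=\rho PHe_i+\mathcal O(\kappa^2\rho^2).$$

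By (14), it follows that

$$\gamma Je_i-PHe_i=\mathcal O(\kappa^2\rho+\gamma\delta/\rho)=\mathcal O(\kappa/Q).$$

Since $\sqrt n\kappa/Q\le1$ and $\kappa\delta\le1$, we conclude that

$$\gamma J=PH+\mathcal O(1),\qquad\gamma zz^TJ^T=uu^T(PH)^T+\mathcal O(1).\tag{16}$$

For the last term, note that $\langle g,z\rangle\ge3/2>\tau$, so the line search in Step 1 moves along $-z$. Let $\psi(t)=-\langle\nabla F(x-tz),z\rangle$. We claim that

$$\tilde t\ge1/\kappa\qquad\text{and}\qquad|\psi(\tilde t)|\le M\tilde t.\tag{17}$$

If $\tilde t=M$, then (4), (13) and $M\ge4$ give $|\psi(\tilde t)|\le3+M^2/6\le M^2$. If $\tilde t<M$, the last claim of Lemma 2.4 gives $|\psi(\tilde t)|\le\delta$. In that case $\kappa\tilde t\ge|\psi(\tilde t)-\psi(0)|\ge1$, and $\delta\le1/\kappa\le M\tilde t$. This proves (17).

By (12), $|\psi(\tilde t)+\langle g,z\rangle-\tilde t\langle Hz,z\rangle|\le\tilde t^2/2$. Dividing by $\tilde t\le M$ and using (17), we get

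$$\big|\langle g,z\rangle/\tilde t-\langle Hz,z\rangle\big|\le3M/2.$$

Replacing $z$ by $u$ changes the left-hand side by at most $3\delta\gamma\kappa+6\delta\kappa=\mathcal O(1)$. Hence

$$\gamma\tilde t^{-1}zz^T=\langle Hu,u\rangle uu^T+\mathcal O(M).$$

Add this to (16), use (15), and take symmetric parts. □

One of the indices in Step 3 guesses $\gamma$ within a factor of two. Fix

$$j=\lfloor\log_2\gamma\rfloor,\qquad A=A_j,\qquad D=D_j,\qquad\ell=2^{-j}\gamma M\in[M,2M).$$

This index is tried because $2\le\gamma\le2\kappa\le Q$. Step 3.1 gives $\|\ell A-\gamma B\|\le2\ell$. Thus, by Lemma 4.1,

$$\nabla^2F(x')=\ell A+\mathcal O\big(M+\|x'-x\|\big)\qquad\text{for all }x'\in\mathbb R^n.\tag{18}$$

For this index, Algorithm 1 finds a point where the preconditioned gradient is small.

**Lemma 4.2.** *If (12) and (13) hold, then one of the points $y$ in Step 3.3 for this index $j$ satisfies $D\nabla F(y)=\mathcal O(1)$.*

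*Proof.* We have $\nabla^2F_j(w)=D\nabla^2F(x+Dw)D$, with $\|D\|\le1$ and $\|DAD\|=1$. Hence $\nabla^2F_j$ is $1$-Lipschitz and, by (18), has norm $\mathcal O(M)$ for $\|w\|\le11M$. On that ball, Lemma 2.3 and Theorem 3.2 therefore apply to $F_j$ with $L_1=\mathcal O(M)$ and $L_2=1$.

By (13), both $F_j(0)-F_j(w')$ and $F_j(0)-F_j(w'')$ are smaller than $M$. The first inequality and Lemma 2.3, with $t=1$ and $\xi\le L_1$, give $\nabla F_j(0)=\mathcal O(M)$. With the second inequality and $K^2=M$, the right-hand side of (11) is at most

$$\mathcal O(Me^{-M/2})+8+\mathcal O(M/K^2)+660=\mathcal O(1).$$

Since $\nabla F_j(w)=D\nabla F(x+Dw)$, the claim follows. □

The gradient at this point may still be large along eigenvectors of $A$ with eigenvalues of large modulus. The correction in Step 3.3 removes that part.

**Lemma 4.3.** *There is an absolute constant $C_*\ge2$ such that, whenever (12) and (13) hold, the cycle adds to $W$ a point at which $\|\nabla F\|\le C_*$.*

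*Proof.* Take $y$ from Lemma 4.2, with $p$ and $d$ as in Step 3.3. Let $G=\nabla F(y)$ and $\mu=\|G\|$. Since $y\in W$, we may assume that $\mu\ge1$. We have $\mu\le\gamma+10M\kappa\le11M\kappa$, so (14) gives $\|\mu p-G\|\le3\delta\mu\le1$. Consequently,

$$\mu\|d\|\le\|A^{-1}G\|+1=\|D^2G\|+1\le\|DG\|+1=\mathcal O(1).$$

Let $t_*=\mu/\ell$. For $0\le t\le4t_*$ it follows that $td=\mathcal O(1/M)$. Integrating (18) along this segment, and using $Ad=p$, we obtain

$$\nabla F(y-td)=(\mu-\ell t)p+\varrho(t),\qquad\|\varrho(t)\|\le C_1,\qquad0\le t\le4t_*,\tag{19}$$

for an absolute constant $C_1\ge1$.

Within distance $h$ of the segment, $\nabla^2F=\mathcal O(\kappa)$. As $\|d\|\le1$, the function $\psi(t)=\langle\nabla F(y-td),p\rangle$ is $\mathcal O(\kappa)$-Lipschitz on $[0,4t_*]$. The sign tests give valid labels for it with tolerance $\mathcal O(\kappa h)=\mathcal O(1)$. Enlarge $C_1$ so that it also bounds this tolerance.

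If $\mu\le2C_1$, then $y$ is the required point. Suppose that $\mu>2C_1$. By (19), $\psi(0)>0$, so the label of $0$ is valid. Moreover, $\psi(t)<-C_1$ on $[2t_*,4t_*]$, so every point of this interval has label $-1$. Since $1\le2t_*M\le2\mu\le Q$, the interval contains a point $2^i/M$ with $i\in\{0,\ldots,\Lambda\}$.

Hence the bisection takes place, on a subinterval of $[0,4t_*]$. By Lemma 2.1 and $t_*\le11\kappa$, its output $t$ satisfies

$$|\psi(t)|\le C_1+\mathcal O(\kappa^2/Q^2)=\mathcal O(1).$$

By (19), the component of $\nabla F(y-td)$ orthogonal to $p$ has norm at most $C_1$. Thus $\nabla F(y-td)=\mathcal O(1)$, and $y-td\in W$. □

The main theorem holds for inputs that need not be related to the problem constants.

**Theorem 4.4.** *Suppose that A2 and A3 hold, and let $H_0\ge\|\nabla^2f(x_0)\|$. Run Algorithm 2 with any $r>0$, $N\ge1$ and $\Lambda$ such that $2^\Lambda\ge352nM^2N$. Then it uses*

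$$\mathcal O\big(N(n^2\Lambda+n^{5/3}\Lambda^2)\big)$$

*comparisons and returns $\mathcal O(NM\Lambda)$ points. One of them, $\bar x$, satisfies*

$$\|\nabla f(\bar x)\|\le C_*\max\left\{L_2r^2,\ \frac{2\Delta}{MNr},\ \frac{32nMrH_0}{2^\Lambda}\right\}.\tag{20}$$

*The implied constants are absolute.*

*Proof.* Let $\sigma$ be the maximum in (20), and normalize $F$ as $F(x)=f(x_0+rx)/(\sigma r)$. Then $\nabla F(x)=\nabla f(x_0+rx)/\sigma$, the Hessian of $F$ is $1$-Lipschitz, and $F(0)-\inf F\le MN/2$.

Set $\kappa=rH_0/\sigma+11MN$. Each cycle moves $x$ by at most $10M$, so $\|\nabla^2F(x)\|+11M\le\kappa$ at the start of every cycle. Furthermore,

$$16nM\kappa=\frac{16nMrH_0}\sigma+176nM^2N\le Q.$$

Thus (12) holds in every cycle.

The $N$ cycles cannot all decrease $F$ by at least $M$. In a cycle that does not, either $\|\nabla F(x)\|<2$ at the point $x\in W$, or (13) holds and Lemma 4.3 applies. In both cases (20) follows.

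It remains to count the comparisons in one cycle. Steps 1 and 2 evaluate $U$ at $n+1$ points and perform one line search, at a cost of $\mathcal O(n^2\Lambda)$. For each of the $\Lambda+1$ indices $j$, Step 3.2 costs $\mathcal O(K^3(n+\log K))=\mathcal O(n^2)$. Step 3.3 costs $\mathcal O(Mn\Lambda)$ and adds at most $2M$ points to $W$. Step 4 costs $\mathcal O(\Lambda)$. Since $n^{2/3}\le M\le4n^{2/3}$, the stated bounds follow. □

Choosing the inputs in terms of the problem constants gives the announced complexity.

**Corollary 4.5.** *Suppose that A2 and A3 hold, and let $H_0\ge\|\nabla^2f(x_0)\|$ and $\epsilon>0$. With inputs determined by $n,L_2,\Delta,H_0$ and $\epsilon$, Algorithm 2 returns a list containing a point that satisfies (1) after*

$$\mathcal O\Big(\big(n^{2/3}+T_\epsilon\big)\big(n^{4/3}\Lambda+n\Lambda^2\big)\Big)$$

*comparisons, where $T_\epsilon=L_2^{1/2}\Delta\,\epsilon^{-3/2}$ and $\Lambda=\mathcal O\big(\log(n+T_\epsilon+H_0/\sqrt{L_2\epsilon})\big)$. The implied constants are absolute.*

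*Proof.* Let $\sigma=\epsilon/C_*$, and apply Theorem 4.4 with

$$r=\sqrt{\frac\sigma{L_2}},\qquad N=1+\left\lfloor\frac{2\Delta}{Mr\sigma}\right\rfloor,\qquad\Lambda=\left\lceil\log_2\Big(352nM^2N+\frac{32nMrH_0}\sigma\Big)\right\rceil.$$

The maximum in (20) equals $\sigma$, and $N=\mathcal O(1+n^{-2/3}T_\epsilon)$. □

As in [8], knowledge of the problem constants can be avoided. Only the dependence of the bounds on those constants is affected.

**Corollary 4.6.** *There is a deterministic comparison method, whose only input is $x_0\in\mathbb R^n$, with the following property. For every $\epsilon\in(0,1)$, the number of comparisons made before it generates a point satisfying (1) is*

*(a) $\mathcal O(n\epsilon^{-2})$ under A1 and A2;*

*(b) $\mathcal O\big((n^2+n^{4/3}\epsilon^{-3/2})\log^2(n/\epsilon)\big)$ under A2 and A3;*

*(c) $\mathcal O\big(\min\{n\epsilon^{-7/4},\ n^{4/3}\epsilon^{-3/2}\log^2(n/\epsilon)\}\big)$ under A1–A3.*

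*The implied constants depend only on $(L_1,\Delta)$ in (a), on $(L_2,\Delta,\|\nabla^2f(x_0)\|)$ in (b), and on $(L_1,L_2,\Delta)$ in (c).*

*Proof.* Run the three processes below from $x_0$, granting them one comparison each in turn. This multiplies the bound of each process by three.

The first process is $x_{k+1}=\mathrm{Desc}(x_k,b_k,0)$, with $b_k=(k+1)^{-1/2}$ and $h=b_k/\sqrt n$. Under A1 and A2, Lemma 2.3 gives $f(x_{k+1})\le f(x_k)$ and

$$\|\nabla f(x_k)\|\le\frac{2\big(f(x_k)-f(x_{k+1})\big)}{b_k}+2L_1b_k.$$

The average over $k<N$ is therefore at most $(2\Delta+4L_1)/\sqrt N$. Each step costs $\mathcal O(n)$ comparisons, which proves (a).

The second process runs Algorithm 2 for $N=1,2,4,\ldots$, with $r=(MN)^{-1/3}$ and $\Lambda=\lceil\log_2(352nM^2N)\rceil$. Under A2 and A3, the right-hand side of (20) with $H_0=\|\nabla^2f(x_0)\|$ is at most

$$C_*(L_2+2\Delta+H_0)(MN)^{-2/3}.$$

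This falls below $\epsilon$ for some $N=\mathcal O(1+n^{-2/3}\epsilon^{-3/2})$, for which $\Lambda=\mathcal O(\log(n/\epsilon))$. Summing the geometrically growing cost bounds proves (b).

The third process runs Algorithm 1 for $K=2,4,8,\ldots$, with $r=K^{-2}$ and $M=K^6$. Under A1–A3 we have $\|\nabla f(x_0)\|^2\le2L_1\Delta$, so the right-hand side of (11) is $\mathcal O(K^{-4})$. A run costs $\mathcal O(K^7(n+\log K))$. Hence this process needs $\mathcal O\big((n+\log(1/\epsilon))\epsilon^{-7/4}\big)$ comparisons.

To prove (c), note that (b) also applies, with $H_0\le L_1$. The bound $\mathcal O(n\epsilon^{-7/4})$ follows from the third process if $n\ge\log(1/\epsilon)$, and from (b) otherwise. If $n\ge\epsilon^{-3/4}$, this bound implies the second bound in (c). If $n<\epsilon^{-3/4}$, then $n^2\le n^{4/3}\epsilon^{-3/2}$, and the second bound follows from (b). □

## 5 Conclusion

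For objectives that are bounded from below and have Lipschitz continuous Hessian, $\tilde{\mathcal O}(n^2+n^{4/3}\epsilon^{-3/2})$ comparisons suffice to generate an $\epsilon$-approximate stationary point deterministically. When the gradient is Lipschitz as well, the bound of $\mathcal O(n\epsilon^{-2})$ function values in [8] is replaced by $\mathcal O(\min\{n\epsilon^{-7/4},\,n^{4/3}\epsilon^{-3/2}\log^2(n/\epsilon)\})$ comparisons, still without knowledge of problem constants.

The guarantees concern first-order stationarity of some point in the generated list, and they assume exact comparisons. The absolute constants were not optimized, and no numerical experiments were carried out. It remains open whether the logarithmic factors in Corollary 4.5 can be removed, and whether the same order can be achieved with the second-order guarantee of [15].
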